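# Renormalizing Higher-Order Grammars and Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted context-free grammars, probabilistic context-free grammars and probabilistic pushdown automata define the same distributions on strings. We determine what becomes of this equivalence for indexed grammars and the rest of the iterated pushdown hierarchy. At every order, a weighted grammar of finite positive total weight is exactly equivalent to an almost surely halting probabilistic automaton of the same order, with real probabilities and silent moves. At every order above the first, almost surely terminating probabilistic grammars are strictly weaker. Automata of order two already define every distribution whose support is context-free and whose nonzero probabilities decay at most exponentially with length.

## 1 Introduction

A model can assign probabilities to strings in two ways. A *weighted* model scores derivations and divides by the total score. A *probabilistic* model builds a derivation by local random choices, and is *consistent* if it finishes with probability one. Abney, McAllester and Pereira (1999) showed that for context-free models it makes no difference which way is used, or whether the model is a grammar or a pushdown automaton. The key step is renormalization, also found by Chi (1999): each production weight is rescaled by the total weights, or *norms*, of the nonterminals it mentions. Abney et al. went on to suggest that grammars and automata nevertheless differ in inductive bias.

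We ask the same questions about the hierarchy obtained by iterating the pushdown construction (Maslov, 1976; Engelfriet, 1991). Its first order consists of context-free grammars and pushdown automata. Its second consists of indexed grammars (Aho, 1968) and automata with a stack of stacks. Without probabilities, the grammars and automata of each order are equivalent.

The renormalization results we know of all rest on a finite table of norms (Nederhof and Satta, 2006; Smith and Johnson, 2007; Agarwal and Thakkar, 2026). Icard (2020) studies a probabilistic Chomsky hierarchy that includes indexed grammars, and shows that its levels differ even over one letter. Kobayashi et al. (2020) show that consistency is undecidable at order two. Li et al. (2022) and Dal Lago et al. (2026) isolate restricted higher-order programs that obey finite algebraic systems. For models limited to polynomial time, Lin et al. (2021) show under complexity assumptions that local normalization loses power.

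The difficulty can be seen in the indexed grammar of Figure 1. Each nonterminal carries a stack, and a production may inspect its top symbol.

$$
\begin{array}{rcll}
S &\xrightarrow{1}& a\ S[\mathrm{push}_f] &\\
S &\xrightarrow{1}& T[\mathrm{id}] &\\
T &\xrightarrow{1}& T[\mathrm{pop}]\ T[\mathrm{pop}] & \text{if the top symbol is } f\\
T &\xrightarrow{1/2}& \epsilon & \text{if the stack is empty}
\end{array}
$$

Figure 1: A weighted indexed grammar

The string $a^n$ has weight $2^{-2^n}$. A generator that has output $a^n$ should therefore stop with probability $2^{-2^n}/\sum_{m\ge n}2^{-2^m}$. Infinitely many different probabilities are needed, and a model has only finitely many parameters.

For grammars this obstacle cannot be overcome. Theorem 2 gives, at every order $k\ge2$, a weighted grammar equivalent to no consistent probabilistic grammar of order $k$.

For automata it always can. Theorem 9 states that every weighted grammar of order $k\ge 2$ with finite positive total weight is equivalent to a consistent probabilistic automaton of order $k$. The automaton uses silent moves, fair coins and one coin of real bias. We show first that an automaton can run any computation with small error, and then that these errors can be made to cancel exactly. No bound on running time is claimed.

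The same machinery shows how weak the bias of these automata is. Every context-free distribution has context-free support, and its nonzero probabilities are bounded below exponentially in the length. Theorem 10 states that at order two these two properties are sufficient, and that fair coins are then enough exactly when the distribution is computable. Along the way, corollary 6 shows that halting probabilities at order two cannot be approximated, a question left open by Kobayashi et al. (2020).

Our conclusion is that the equivalence of weighted grammars with probabilistic automata holds throughout the hierarchy, while their equivalence with probabilistic grammars holds at the context-free level only.

## 2 Weighted Grammars of Higher Order

We use the iterated stacks and grammars with storage of Engelfriet (1986; 1991). Fix a terminal alphabet $\Sigma$ and finite stack alphabets $\Gamma_1,\Gamma_2,\dots$, which a construction may enlarge.

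There is a single 0-stack, and a single 0-operation $\mathrm{id}$. For $j\ge1$ the $j$-operations are $\mathrm{id}$, $\mathrm{pop}$, and $\mathrm{push}_X$ for $X\in\Gamma_j$. Each $X\in\Gamma_j$ *carries* a fixed $(j-1)$-operation $o_X$. A *$j$-stack* is a sequence of cells

$$\langle\bot,s_0\rangle\langle X_1,s_1\rangle\cdots\langle X_m,s_m\rangle ,$$

where $s_0$ is the initial $(j-1)$-stack and $s_i=o_{X_i}(s_{i-1})$. It is *initial* if $m=0$. The operation $\mathrm{push}_X$ appends $\langle X,o_X(s_m)\rangle$ if that is defined, and $\mathrm{pop}$ removes the last cell if $m>0$.

A stack $s$ is determined by the word $X_1\cdots X_m$. We identify the two and write $|s|=m$. The *view* of $s$ is its top symbol together with the view of $s_m$, the view of the 0-stack being empty. There are finitely many views, and the view determines which operations are defined.

Attaching operations to symbols only enlarges the alphabets. The common variant that rewrites the top cell in place is simulated by pushing a cell flagged as replacing the one below. Such simulations are deterministic and do not affect weights.

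A *weighted grammar of order $k$* has a start symbol $S$ and finitely many productions $A,v\xrightarrow{u}\alpha$. Here $A$ is a nonterminal, $v$ is a view of $(k-1)$-stacks, and $u$ is a positive real. The string $\alpha$ consists of terminals and of expressions $B[o]$, with $B$ a nonterminal and $o$ a $(k-1)$-operation defined on $v$. Orders one and two give context-free and indexed grammars.

An *item* is a pair $(A,s)$ of a nonterminal and a $(k-1)$-stack. A *tree for* $(A,s)$ is a finite tree whose root bears a production for $A$ and the view of $s$, with a subtree for $(B,o(s))$ for each $B[o]$ in that production. It is *complete* if $A=S$ and $s$ is initial. The weight $W(d)$ of a tree $d$ is the product of its production weights, and $|d|$ is its number of nodes.

The norm $\|A,s\|$ is the total weight of the trees for $(A,s)$, and $\|G\|$ is the total weight of the complete trees. We call $G$ *convergent* if $0<\|G\|<\infty$. In that case $P_G(y)$ is the weight of the complete trees with yield $y$, divided by $\|G\|$. The grammar is *probabilistic* if the weights for each pair $A,v$ sum to 1, and *consistent* if in addition $\|G\|=1$.

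An item is *useful* if it occurs in a complete tree. Deleting the subtree at such an occurrence leaves a *context* $d^\circ$. Different subtrees placed in $d^\circ$ give different complete trees, so

$$W(d^\circ)\,\|A,s\|\le\|G\|. \tag{1}$$

In a convergent grammar, useful items therefore have finite positive norms.

## 3 Stochastic Automata of Higher Order

A *weighted automaton of order $k$* has finitely many states and finitely many transitions

$$p,v\xrightarrow{a,w}o,q .$$

In state $p$, with a $k$-stack of view $v$, this transition outputs $a\in\Sigma\cup\{\epsilon\}$, applies the operation $o$ and enters $q$. Its weight $w$ is a positive real. A complete execution leads from the start state and initial stack to a final state $f$, which has no outgoing transitions.

We define $\|M\|$, convergence, $P_M$ and consistency as for grammars. The automaton is probabilistic if the weights for each pair $p,v$ with $p\ne f$ sum to 1. It is *fair* if in addition all weights are $1$ or $\frac12$.

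We will describe automata as *programs*. A program is a finite set of recursive procedures whose variables, arguments and results range over finite sets. Each activation owns a $(k-1)$-stack, whose view it can read and to which it can apply operations. A called procedure starts with a copy of its caller's stack, and the caller's stack is unchanged on return.

An automaton of order $k$ runs a program as follows. To apply $o$, it pushes a symbol carrying $o$. To make a call, it pushes a symbol that carries $\mathrm{id}$ and records the return point and the local variables. To return, it pops down through the latest such symbol, keeping the result in its state.

**Lemma 1** *Weighted grammars and weighted automata of order $k$ are intertranslatable. The translations preserve the total weight of every string, and introduce no weight other than 1.*

**Proof:** Both constructions are the classical ones. A grammar becomes the program that expands a nonterminal by choosing a production, with its weight, and processing the right side from left to right.

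Conversely, add popping transitions of weight 1 so that $f$ is entered only with the initial stack. Take nonterminals $\langle p,X,q\rangle$ and the start symbol $\langle q_0,\bot,f\rangle$, where $q_0$ is the start state. A transition $p,(X,v)\xrightarrow{a,w}o,p'$ gives the following productions of weight $w$ at view $v$, for all states $q,r$:

$$
\begin{array}{ll}
\langle p,X,q\rangle\to a\,\langle p',X,q\rangle[\mathrm{id}] & \text{if } o=\mathrm{id},\\
\langle p,X,p'\rangle\to a & \text{if } o=\mathrm{pop},\\
\langle p,X,q\rangle\to a\,\langle p',Y,r\rangle[o_Y]\,\langle r,X,q\rangle[\mathrm{id}] & \text{if } o=\mathrm{push}_Y .
\end{array}
$$

Add $\langle f,\bot,f\rangle\to\epsilon$ with weight 1. Matching each push with its pop gives a bijection between complete executions and complete trees that preserves weight and yield. ∎

## 4 Grammars Cannot Always Be Renormalized

**Theorem 2** *For every $k\ge2$ there is a convergent weighted grammar of order $k$, over one letter and with weights $1$ and $\frac12$, whose distribution is defined by no consistent probabilistic grammar of order $k$.*

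The reason is that a probabilistic grammar cannot make long strings rare enough. Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The *height* of a tree is the largest number of nodes on a branch. We need a quantitative form of the order reduction of Hague et al. (2016) and Clemente et al. (2016). Asada and Kobayashi (2017) give related bounds.

**Lemma 3** *Mark some productions of a grammar over $j$-stacks, and suppose that its complete trees have unboundedly many marked nodes. There is a constant $C$ such that for every $n\ge1$ some complete tree has at least $n$ marked nodes, size at most $\exp_j(Cn)$ and, if $j\ge1$, height at most $\exp_{j-1}(Cn)$.*

**Proof:** We first move the marks onto one branch. Give each nonterminal one of three modes, with the start symbol in spine mode.

- A *plain* node has plain children.
- An *obliged* node has plain children if its production was marked. Otherwise it has one obliged child and the rest are plain.
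- A *spine* node has at most one spine child, and the rest are plain or obliged.

Mark a new production if it is in spine mode and either was marked before or has an obliged child. Every obliged subtree contains an old mark, so a tree with $n$ new marks has at least $n$ old ones.

The new marks are still unbounded. Given an old tree, let the spine always follow a child with the most old marks, and oblige the other children that contain marks. Let $b$ bound the number of children. As we descend, the number of old marks in the current subtree changes only at a new mark, where it falls from $m$ to at least $(m-1)/b$. It therefore suffices to treat the new grammar.

We use induction on $j$. If $j=0$, some tree has two marked spine nodes with the same nonterminal. Repeating the part between them gives $n$ marks in size $O(n)$.

Let $j\ge1$. A *fragment* is a finite derivation from an item with top cell $\langle X,s\rangle$, stopped on each branch as soon as that cell is popped. The unexpanded nonterminals are its *exits*. Fragments do not depend on what lies below the cell.

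We define a grammar $H$ over $(j-1)$-stacks. Its nonterminals are triples $(A,X,E)$, where $E$ is a set of nonterminals, and its start symbol is $(S,\bot,\emptyset)$. Each production for $A$ at view $(X,v)$ gives productions for $(A,X,E)$ at view $v$, marked if it is marked. Each $B[o]$ on its right side is treated as follows, with all possible choices of the sets involved.

- If $o=\mathrm{pop}$, it gives no child and contributes $\{B\}$.
- If $o=\mathrm{id}$, it gives a child $(B,X,E')[\mathrm{id}]$ and contributes $E'$.
- If $o=\mathrm{push}_Y$, it gives a child $(B,Y,E')[o_Y]$ and, for each $D\in E'$, a child $(D,X,E_D)[\mathrm{id}]$. It contributes the union of the $E_D$.

We require $E$ to be the union of the contributions.

An $H$-tree $\tau$ for $((A,X,E),s)$ expands recursively to a fragment whose set of exits is exactly $E$. In the third case, a copy of the fragment for $D$ is grafted at every exit $D$ of the fragment for $B$. Every node of $\tau$ is copied at least once, so no mark is lost. No branch contains two copies of one node, so the height is at most $|\tau|$.

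Conversely, every fragment gives an $H$-tree with the same number of marks, whose set $E$ consists of exits of the fragment and includes its spine exit if there is one. This follows by induction on size, and only the third case needs comment. Convert the inner fragment first, obtaining $E'$. For each $D\in E'$, convert one of the fragments hanging at an exit $D$, and discard all other hanging fragments. At most one exit is in spine mode, so the fragment hanging there is kept. The discarded ones contain no marks and no spine exit.

Thus $H$ has unboundedly many marks. By induction it has a complete tree with at least $n$ marks and size at most $\exp_{j-1}(Cn)$. The expansion of that tree has the required height, and hence the required size once $C$ is increased. ∎

To prove theorem 2, let $G$ be a consistent probabilistic grammar of order $k$ with infinite support, and let $\delta$ be its least weight. All norms are at most 1. The norm of an item is a weighted average, over its productions, of the product of the children's norms. Since $\|G\|=1$, it follows from the root downwards that every useful item has norm 1.

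Mark the productions containing a terminal. In the tree given by lemma 3, choose $n$ marked nodes and all their ancestors, at most $n\exp_{k-2}(Cn)$ nodes in all. Consider the complete trees that agree with it on these nodes. Their total weight is the product of the weights on these nodes, because the remaining items have norm 1. Hence

$$P_G(|y|\ge n)\ \ge\ \delta^{\,n\exp_{k-2}(Cn)} . \tag{2}$$

We now build a weighted automaton that violates (2), by the usual doubling construction. Take $X_j\in\Gamma_j$ such that $X_{j+1}$ carries $\mathrm{push}_{X_j}$. Then the top cell of $X_{j+1}^n$ holds $X_j^n$.

We claim that some deterministic automaton of order $j$, started on $X_j^n$, halts after at least $\exp_{j-1}(n)$ silent steps. For $j=1$ it pops its stack. Given the automaton for $j$, consider the procedure that returns if that automaton has halted, and otherwise performs one step of it and calls itself twice. This is an automaton of order $j+1$, and it turns $T$ steps into at least $2^T$.

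Let $M$ output $a$ and push $X_k$ any number of times, and then run the automaton of order $k$. Give every transition weight $\frac12$. The string $a^n$ has one execution, of weight at most $2^{-\exp_{k-1}(n)}$. So $M$ is convergent, has infinite support, and satisfies $P_M(|y|\ge n)=O(2^{-\exp_{k-1}(n)})$. Since $\exp_{k-1}(n)=\exp_{k-2}(2^n)$, this contradicts (2) for large $n$. Lemma 1 turns $M$ into the required grammar. ∎

## 5 Computing with Small Error

Unlike a grammar, an automaton can experiment on a copy of its stack and then act on the result. We now exploit this.

From here on $k\ge2$. A procedure may push *work symbols*, which are new elements of $\Gamma_{k-1}$ carrying $\mathrm{id}$. Each construction uses its own. It can therefore still run a procedure "on $s$" after pushing work symbols above $s$, since the called procedure can pop them from its copy. The procedures in this section and the next produce no output.

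A *count* is a function $c(s)$ obtained by running a deterministic finite automaton over $s$, from the top down through $\bot$, and counting its uses of designated transitions. For example, $|s|$ is a count. For fixed integers $a,b\ge0$, a fair procedure can toss a coin of bias $2^{-ac(s)-b}$. It pops its copy of $s$, tosses $a$ fair coins at each designated transition and $b$ more at the end, and reports heads if all were heads.

**Lemma 4** *For counts $c,c'$ and $j\ge1$ there is a fair procedure that on every stack $s$ halts almost surely and decides whether $c(s)<c'(s)$, with error probability at most $2^{-|s|-j}$.*

**Proof:** We start from a test in the style of Freivalds (1981). Toss coins of biases $\alpha=2^{-2c(s)-2}$ and $\beta=2^{-2c'(s)-1}$ until exactly one shows heads, and answer yes if it is the first. The odds of yes are $\alpha(1-\beta)$ to $\beta(1-\alpha)$. If $c(s)<c'(s)$ then $\alpha\ge2\beta$, and otherwise $\beta\ge2\alpha$. So the odds of the correct answer are at least 2 to 1.

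To reduce the error, repeatedly push a work symbol and toss a coin of bias $2^{-|s|-j}$, stopping at the first heads. Let $m\ge1$ be the number of symbols pushed. A *batch* is a call that pops these symbols one by one, running the test on $s$ for each. Run batches until one is unanimous, and return its answer.

This halts almost surely. Given $m$, the error probability is at most $2^{-m}$, and each value of $m$ has probability at most $2^{-|s|-j}$. Summing over $m$ gives the bound. ∎

Condon and Lipton (1989) used such comparisons to verify counter machine computations supplied by a prover. We replace the prover by random guessing. The errors stay summable because the stack keeps growing, much as in the stochastic simulations of Soloveichik et al. (2008).

**Lemma 5** *Let $\varphi$ be a partial computable function from $\mathbb N^d$ to a finite set, let $c=(c_1,\dots,c_d)$ be counts, and let $j\ge1$. From these we can effectively construct a fair procedure with the following properties on every stack $s$. If $\varphi(c(s))$ is defined, it halts almost surely and returns a wrong value with probability at most $2^{-|s|-j}$. Otherwise it halts with probability at most $2^{-|s|-j}$.*

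**Proof:** Take a deterministic machine with $\ell\ge\max(d,1)$ counters that computes $\varphi$ and reports the value in its halting state (Minsky, 1967). A *record* is a configuration of this machine written in work symbols: the state, followed by the counters in unary, with a different letter for each.

The procedure works in rounds and never erases. In each round it pushes a separator and a random nonempty sequence of records. The sequence is drawn by a fixed finite-state process that stops almost surely and gives every sequence positive probability.

It then calls a checker, which pops the records of this round from its copy, one at a time. The checker verifies that the top record is halting, that each record is the successor of the one beneath, and that the lowest is the initial configuration for $c(s)$. If it accepts, the procedure returns the value in the top record.

Checking a record involves finite-state conditions and at most $\ell$ equalities between counts of the current stack. Adding 1 to a counter value is done by designating the transition on $\bot$. So at most $2\ell$ comparisons are made while the record is on top. We make them by lemma 4, with a parameter $j'$ such that $2^{j'}\ge2\ell\,2^j$.

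Over the whole execution each record is checked at most once, and different records end at different heights above $|s|$. The probability that any comparison ever errs is therefore at most

$$\sum_{h>|s|}2\ell\,2^{-h-j'}\le2^{-|s|-j}.$$

In the absence of errors, only the true halting computation can be accepted. If that computation exists, each round guesses it with a fixed positive probability and then accepts it with probability at least $\frac12$. So the procedure halts almost surely. ∎

**Corollary 6** *For no fixed $\eta<\frac12$ is there an algorithm that approximates the halting probability of a given fair automaton of order two to within $\eta$.*

**Proof:** Take $d=0$ and $2^{-j}<1-2\eta$. The halting probability is 1 if the counter machine halts, and at most $2^{-j}$ otherwise. ∎

Automata of order two translate effectively into recursion schemes of order two with the same tree of choices (Knapik et al., 2002). The corollary therefore applies to the probabilistic schemes of Kobayashi et al. (2020).

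## 6 Exact Sampling

Small error is not enough for renormalization. Probabilities must be exact, and a choice of probability zero must never be made.

Let $R$ be a finite set of outcomes. A family of *witnesses* consists of one fair procedure for each $r\in R$. On every stack $s$ it halts almost surely, and we write $\omega(s,r)$ for the probability that it reports heads. Our sampler will return an outcome only after its witness has shown heads.

The sampler reads a table stored in the bias of a coin, a device used by Adleman et al. (1997). For an infinite binary sequence $b$ let

$$\theta(b)=\sum_{i\ge1}3\cdot4^{-i}b_i .$$

Sequences that differ among their first $t$ bits have values at least $2\cdot4^{-t}$ apart. So those bits can be computed from any estimate of $\theta(b)$ with error below $4^{-t}$.

Code a stack $s$ by a binary word $\bar s$, with a block of fixed length for each symbol from the top down through $\bot$. This code is prefix-free. A fair procedure can toss a coin of bias $\theta(\bar s0^\infty)$. It scans the bits, stops at each with probability $\frac34$ and reports that bit, and reports 0 if it reaches the end.

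An *entry* is a word $1\bar s\bar r$, where $\bar r$ is a fixed-length code for an outcome. A *table* is an infinite concatenation of entries and zeros. Its *value at $s$* is the outcome in its first entry for $s$, if there is one.

**Lemma 7** *Given witnesses and $\eta>0$, there is a procedure using fair coins and a coin of bias $\theta$ with the following property. Suppose that $\theta=\theta(b)$ for a table $b$ with value $r$ at $s$, and that $\omega(s,r)>0$. Then on $s$ the procedure halts almost surely, and returns each $r'\ne r$ with probability at most $\eta\,\omega(s,r')$.*

*The same holds with fair coins alone if the table is replaced by a partial computable function $\psi$ from stacks to $R$. The procedure is then obtained effectively from an index of $\psi$.*

**Proof:** In round $T=1,2,\dots$ the procedure tosses the coins of biases $\theta$ and $\theta(\bar s0^\infty)$, and pushes one work symbol recording both results. The number $T$ and the two totals of heads $H,H'$ are counts. By lemma 5 it evaluates a total computable function $g(T,H,H')$ with values in $R\cup\{\text{none}\}$. If the answer is an outcome $r'$, we say that the round *proposes* $r'$. The procedure then runs the witness for $r'$ on $s$, and returns $r'$ on heads. In all other cases it starts the next round.

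The value of $g$ is "none" unless $T=C\cdot64^t$ for some $t\ge1$, where $C$ is a large integer. In that case $g$ decodes $t$ bits from each of $H/T$ and $H'/T$. If the second string begins with the code of a stack, and the first contains a complete entry for that stack, then $g$ is the outcome in the first such entry. Otherwise it is "none". In the computable version, $g$ instead runs $\psi$ on the decoded stack for $t$ steps.

For the analysis, let the rounds continue forever. The proposals are independent of the witness tosses. By Chebyshev's inequality, each decoding at stage $t$ fails with probability at most $16^t/(4T)=4^{-t}/(4C)$. The evaluation of $g$ in round $T$ fails with probability at most $2^{-T-j}$. The expected number of failures of either kind is thus at most $1/(6C)+2^{-j}$, and we choose $C$ and $j$ to make this at most $\eta$.

An outcome $r'\ne r$ is proposed only after a failure, and each proposal is accepted with probability $\omega(s,r')$. This gives the stated bound. Almost surely there are only finitely many failures, so $r$ is proposed infinitely often. As $\omega(s,r)>0$, the procedure halts almost surely. ∎

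We now remove the error. As in the Bernoulli factory of Keane and O'Brien (1994), we take a geometric mixture of imperfect samplers, each correcting those before it. Here there is also a circularity to resolve, since the errors depend on the table that stores the corrections.

**Theorem 8** *Given witnesses and $\gamma>0$, there is a procedure using fair coins and a coin of bias $\theta$ with the following property. Let $D$ be any set of stacks. For each $s\in D$ let $\pi(s,\cdot)$ be a distribution on $R$ such that*

$$\pi(s,r)\ge\gamma\,\omega(s,r),\qquad\text{and}\qquad \omega(s,r)>0\ \text{ whenever }\ \pi(s,r)>0 .$$

*Then there is a value of $\theta$ for which, on every $s\in D$, the procedure returns $r$ with probability exactly $\pi(s,r)$. If an algorithm approximates $\pi(s,r)$ to any requested precision for $s\in D$, then some fair procedure does the same.*

**Proof:** Let $\lambda\le1/(4|R|)$ be a power of $\frac12$, and let $\eta=\min(\gamma,\lambda)$. The procedure pushes $n\ge0$ copies of a work symbol $\bullet$, with probability $\lambda(1-\lambda)^n$. It then calls the procedure of lemma 7, with witnesses that ignore these symbols.

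Fix $s\in D$, and let $q_n(r)$ be the probability that the call on $s\bullet^n$ returns $r$. Define residuals by

$$\rho_0=\pi(s,\cdot),\qquad \rho_{n+1}=\frac{\rho_n-\lambda q_n}{1-\lambda}.$$

Then

$$\pi(s,\cdot)=\sum_{m<n}\lambda(1-\lambda)^mq_m+(1-\lambda)^n\rho_n . \tag{3}$$

Call $\rho$ *admissible* if it is a probability vector, $\rho(r)\ge\eta\,\omega(s,r)$ for all $r$, and $\rho(r)=0$ whenever $\omega(s,r)=0$. By hypothesis $\rho_0$ is admissible. Suppose that $\rho_n$ is admissible and that the table has a value $r_n$ at $s\bullet^n$ with

$$\rho_n(r_n)\ge2\lambda . \tag{4}$$

Then $\omega(s,r_n)>0$, so lemma 7 applies and $q_n$ is a probability vector. For $r\ne r_n$ we have $q_n(r)\le\eta\,\omega(s,r)\le\rho_n(r)$. Hence $\rho_{n+1}(r)\ge\rho_n(r)$, and $\rho_{n+1}(r)=0$ if $\omega(s,r)=0$. Also $\rho_{n+1}(r_n)\ge\lambda\ge\eta$. So $\rho_{n+1}$ is admissible.

If (4) holds for all $n$, the last term of (3) tends to zero and the procedure samples $\pi(s,\cdot)$ exactly. It remains to arrange (4) for all $s$ and $n$ at once.

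*The real parameter.* List the pairs $(s,n)\in D\times\mathbb N$ so that $(s,n)$ precedes $(s,n+1)$. We construct finite concatenations $w_0,w_1,\dots$ of entries and zeros, each extending the last, with $w_0$ empty. The word $w_i$ has entries for exactly the first $i$ pairs. We maintain that (4) holds for these pairs under *every* table extending $w_i$.

Let $(s,n)$ be the next pair, and put $\theta_0=\theta(w_i0^\infty)$. At $\theta_0$, the vectors $q_0,\dots,q_{n-1}$ are probability vectors and $\rho_n$ is admissible. Choose $r_n$ with $\rho_n(r_n)\ge1/|R|\ge4\lambda$ at $\theta_0$.

Each $q_m(r)$ is a sum, over halting executions, of nonnegative continuous functions of $\theta\in[0,1]$. It is therefore lower semicontinuous. For $m<n$, the sum $\sum_rq_m(r)$ is at most 1 everywhere and equals 1 at $\theta_0$. It follows that each $q_m(r)$ is also upper semicontinuous at $\theta_0$. Thus $\rho_n(r_n)$ is continuous there, and (4) holds for all $\theta$ near $\theta_0$.

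For large $N$, this covers every table extending $w_i0^N$. Let $w_{i+1}$ be $w_i0^N$ followed by the entry giving value $r_n$ at $s\bullet^n$. The limit of the $w_i$ is the required table.

*The computable case.* Let $\psi_i$ be the partial computable function with index $i$, and let the $q_m$ refer to the fair procedure that lemma 7 builds from $i$. Consider the following algorithm, with parameter $i$ and input $s\bullet^n$. It approximates $\pi(s,\cdot)$. It also enumerates the halting executions on each $s\bullet^m$ with $m<n$, until so little probability is unaccounted for that $\rho_n$ is known to within $\lambda$ in each coordinate. It returns an outcome with the largest estimate.

By Kleene's recursion theorem (Rogers, 1967), there is an $i$ for which this algorithm computes $\psi_i$ itself. Fix this $i$, let $s\in D$, and use induction on $n$. If (4) holds below $n$, then the calls on the $s\bullet^m$ halt almost surely, so the algorithm terminates. Since $\rho_n$ is admissible, its answer $r_n$ satisfies $\rho_n(r_n)\ge1/|R|-2\lambda\ge2\lambda$. ∎

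## 7 The Main Theorems

Theorem 8 lets an automaton use probabilities that depend arbitrarily on its stack, provided that it can witness lower bounds for them. For renormalization, convergence supplies these bounds.

**Theorem 9** *For every convergent weighted grammar $G$ of order $k\ge2$ there is a consistent probabilistic automaton $M$ of order $k$ with $P_M=P_G$. Its transition probabilities lie in $\{1,\frac12,\theta,1-\theta\}$ for a single real $\theta$. If the weights of $G$ and the norm $\|G\|$ are computable reals, then $M$ can be taken fair.*

**Proof:** Let $R$ be the set of productions. For a useful item $(A,s)$, let $\pi(A,s,r)$ be the weight of its trees with root production $r$, divided by $\|A,s\|$. We pass $A$ to the sampler as a work symbol on top of $s$.

Call a complete tree a *certificate* for $(A,s,r)$ if it uses $r$ at a node with item $(A,s)$. For a useful item, a certificate exists exactly when $\pi(A,s,r)>0$. Split a certificate $d$ at that node into a context $d^\circ$ and a subtree $d'$. By (1),

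$$\pi(A,s,r)\ \ge\ \frac{W(d')}{\|A,s\|}\ \ge\ \frac{W(d')\,W(d^\circ)}{\|G\|}\ =\ \frac{W(d)}{\|G\|}. \tag{5}$$

The witness tries to guess a certificate, working outwards from the given node. Each guess is among finitely many options and gives each a positive probability. Let $\delta\le\frac12$ be a power of $\frac12$ no larger than any weight of $G$. For each node the witness *pays* by tossing a coin of bias $\delta$. If a payment shows tails, or any check fails, the whole witness immediately reports tails.

To *descend* from an item with a given production, it checks the left side and the view, and pays. For each $B[o]$ on the right it then guesses a production and descends from $(B,o(s))$, using a copy of the stack.

To *ascend* from an item $(B,s')$, it may guess that this is the root. It then checks that $B=S$ and that $s'$ is initial. Otherwise it guesses a parent production and an occurrence $B[o]$ in it, and moves to a stack $s''$ with $o(s'')=s'$:

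- If $o=\mathrm{id}$, it leaves the stack unchanged.
- If $o=\mathrm{push}_X$, it checks that the top symbol is $X$ and pops it.
- If $o=\mathrm{pop}$, it guesses a stack symbol of $G$ that can be pushed, and pushes it.

Since stacks are determined by their words, these moves reach exactly the possible stacks $s''$. The witness checks the view, pays, and descends from the other children with guessed productions. It then ascends from the parent item.

The witness for $r$ descends from $(A,s)$ with $r$, ascends from $(A,s)$, and reports heads if both succeed. It halts almost surely, because every payment fails with probability at least $\frac12$. A successful execution describes a certificate, with one payment per node, and every certificate can be guessed. So the probability $\omega$ of heads is positive exactly when a certificate exists. If $d$ is a certificate with fewest nodes, success requires the first $|d|$ payments to succeed. By (5),

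$$\omega\le\delta^{|d|}\le W(d)\le\|G\|\,\pi(A,s,r).$$

Theorem 8 therefore applies to the useful items, with $\gamma=1/\|G\|$.

The automaton $M$ expands an item by sampling a production from $\pi$ and processing its right side from left to right. Only useful items are reached. If a production $r$ of weight $u$ has positive probability at $(A,s)$, and its children are $(B_i,s_i)$, then

$$\pi(A,s,r)=u\,\frac{\prod_i\|B_i,s_i\|}{\|A,s\|}.$$

As in the context-free case, the norms cancel along a tree, and $M$ generates a complete tree $d$ with probability $W(d)/\|G\|$. These probabilities sum to 1. Hence $M$ is consistent and $P_M=P_G$.

Finally, suppose that the weights and $\|G\|$ are computable. Then the weight of any decidable set of complete trees can be computed, by approximating it and the weight of its complement from below. Given a useful item, search for a context of it. The number $\pi(A,s,r)$ is the ratio of two such weights: that of the trees filling this context with root production $r$, and that of all trees filling it. So the fair version of theorem 8 applies. ∎

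By lemma 1, the theorem also renormalizes weighted automata. At order one the equivalence is that of Abney et al. (1999). Together with theorem 2, this shows that *consistent probabilistic grammars and automata of order $k$ define the same distributions if and only if $k=1$*.

It also follows that the distributions of consistent automata of order $k\ge2$ are closed under conditioning on a regular set of positive probability. One takes the product with a deterministic finite automaton and renormalizes. Fairness is preserved, since the probability of the set is then computable.

The hypothesis that $\|G\|$ is computable cannot be dropped from the fair version. Let an automaton output $a^n$ with probability $2^{-n-1}$ and then run the procedure of lemma 5 on $n$, with $j=2$, for a function with undecidable domain. Regard it as a weighted automaton of norm $Z$. Then $2^{n+1}P(a^n)$ equals $1/Z$ on the domain and is at most $1/(4Z)$ elsewhere, so $P$ is not computable. The distribution of a consistent fair automaton is always computable, by enumeration of its executions.

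Our second main theorem concerns distributions that are not given by any weighted model.

**Theorem 10** *For every nonempty context-free language $L$ and $0<\delta\le1$ there is a probabilistic automaton $M(\theta)$ of order two, with one real parameter, that has the following property. If $P$ is any distribution with support $L$ such that $P(y)\ge\delta^{|y|+1}$ for all $y\in L$, then for some $\theta$ the automaton $M(\theta)$ is consistent and defines $P$. Such a $P$ is defined by a consistent fair automaton of order two if and only if it is computable.*

**Proof:** The automaton will write a parse tree on its stack as a plan, and then follow the plan imperfectly. We choose the distribution of plans so as to compensate.

Take a Chomsky normal form grammar for $L$ without useless symbols, allowing $S\to\epsilon$ as usual. Let $R$ be its set of productions. A tree is determined by its preorder list of productions, so at most $|R|^n$ trees have $n$ nodes. All complete trees $t$ with yield $y$ have the same size, and $|y|+1\le2|t|$.

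Let $\xi\le\delta^2/(5|R|)$ be a power of $\frac12$. Dividing each $P(y)$ equally among the parses of $y$ gives a distribution $Q$ on complete trees. We have

$$Q(t)\ge(5\xi)^{|t|},\qquad\sum_t\xi^{|t|}\le\tfrac14 ,$$

where the sum may include trees with any root. Give each production weight $\xi$ and renormalize (Abney et al., 1999, lemma 5). The result is a consistent probabilistic context-free grammar $B$, in which a tree $t$ for $A$ has probability $B(t)=\xi^{|t|}/\|A\|$. Choose $m$ so that every nonterminal has a tree with at most $m$ nodes. Then $B(t)\le\xi^{|t|-m}$.

Given a complete tree $x$ as plan, generate a tree from the top down as follows. A node is *on plan* if all its proper ancestors bear the same productions as in $x$. At such a node, draw a production from $B$ with probability $\xi^{|x|+m}$, and otherwise copy the production of $x$. At all other nodes draw from $B$. This process stops almost surely. Let $K(x,t)$ be the probability that it generates $t$.

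If $t\ne x$, let $t_1,\dots,t_l$, with $l\ge1$, be the subtrees of $t$ at the on-plan nodes where it differs from $x$. Then $|t|\le|x|+\sum_i|t_i|$, and so

$$K(x,t)\le\prod_i\xi^{|x|+m}B(t_i)\le\prod_i\xi^{|x|+|t_i|}\le\xi^{|t|}.$$

Each row of $E=I-K$ therefore has sum 0 and $\ell_1$ norm at most $\frac12$. The vector $\mu=\sum_{i\ge0}QE^i$ has sum 1 and $\ell_1$ norm at most 2, and it satisfies $\mu K=Q$. Moreover,

$$\mu(t)K(t,t)=Q(t)-\sum_{x\ne t}\mu(x)K(x,t)\ge(5\xi)^{|t|}-2\xi^{|t|}\ge\xi^{|t|}.$$

So $\mu$ is a probability distribution with $\mu(t)\ge\xi^{|t|}$. Drawing a plan from $\mu$ and following it gives exactly $Q$.

An automaton cannot check with certainty that a word of $R^*$ is the preorder list of a complete tree. We therefore read every other word as a plan for one fixed complete tree $t_0$. Give each such word $w$ the mass $\frac12\xi^{|t_0|+|w|}$, and take the total, which is at most $\frac58\xi^{|t_0|}$, from the list of $t_0$. This gives a distribution $\nu$ on $R^*$ that induces $\mu$ and satisfies $\nu(w)\ge\frac12\xi^{|t_0|+|w|}$ for every $w$.

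The automaton first pushes a word drawn from $\nu$, choosing each next letter or "stop" with its conditional probability. It then generates a tree recursively according to $K$ and outputs the yield. At each node, the stack holds the plan followed by the productions and child positions on the path to that node.

Before each choice, the automaton puts on top a tag naming the first phase or the current nonterminal. The required probabilities are then a function of the stack $s$, and the tag alone determines which outcomes are possible. Every possible outcome has probability at least $\gamma\xi^{|s|}$, for a constant $\gamma>0$ independent of $P$. In the first phase this follows from the bound on $\nu$. In the second it follows from $|x|\le|s|+|t_0|$.

As witnesses, take a coin of bias $\xi^{|s|}$ for each possible outcome, and one of bias 0 for the others. Theorem 8 supplies a sampler for all these choices, in which only $\theta$ depends on $P$.

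If $P$ is computable, then $Q$ and the rows of $K$ are uniformly computable probability vectors, so they can be truncated with known $\ell_1$ error. The series for $\mu$ converges geometrically. Hence $\mu$, $\nu$ and all the conditional probabilities are computable, and the fair version of theorem 8 applies. The converse was noted above. ∎

## 8 Conclusions

Weighted grammars, weighted automata and consistent probabilistic automata define the same distributions at every order of the iterated pushdown hierarchy. Consistent probabilistic grammars define this class only at order one. At higher orders the difference between the formalisms is thus one of expressive power. A grammar with infinite support must obey the tail bound (2), whatever its parameters. An automaton need not, and at order two one parameter lets it fit any distribution on a given context-free language that respects a given exponential lower bound.

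Our automata make very long silent computations. We leave open which weighted grammars can be renormalized under a bound on expected running time, and whether theorem 9 extends to collapsible pushdown automata without raising the order.
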